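# Cluster Expansions for Learning Dirichlet-to-Neumann Maps on Domains with Hardy's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

On a smooth planar curve, the Dirichlet-to-Neumann (DtN) map of the Laplacian is a universal Fourier multiplier up to a smoothing remainder. We find a universal structure that needs neither smoothness nor two dimensions. Divide a domain in $\mathbb R^d$ into Whitney cubes, and add up the DtN forms of all connected clusters of at most $K$ cubes with explicit binomial weights. We prove that this sum converges to the DtN form of the domain, uniformly over data of bounded Dirichlet integral, if and only if the domain satisfies Hardy's inequality. The convergence is then exponential. This covers all bounded Lipschitz domains and, with an absolute rate, all simply connected proper subdomains of the plane.

For fixed dimension and Hardy constant, we obtain one shallow model with $\mathrm{poly}(1/\varepsilon)$ weights that is $\varepsilon$-accurate on every such geometry at every resolution. It can be fitted on meshes of $O(\log(1/\varepsilon))$ cubes, or learned online in polynomial time from an arbitrary stream of these geometries. Conversely, on a class of meshes that is closed under deleting cubes and has unbounded Hardy constants, no rule of bounded range attains a small uniform error. The results are theoretical, and the polynomial exponents are large.

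## 1 Introduction

A Dirichlet-to-Neumann (DtN) map gives the boundary flux produced by prescribed boundary values. It depends on the whole domain, so a numerical solver must start again whenever the geometry changes. Operator learning aims to replace these repeated solves by one model that is trained once and then applied to new shapes, new data and finer grids.

Ling et al. (2026) approach this goal through the decomposition $\Lambda=|D|+\mathcal R$ on a smooth parameterized planar curve. The multiplier $|D|$ is the same for every curve, and only the smoothing operator $\mathcal R$ is learned. They leave three dimensions and less regular boundaries open, and their error bound contains sampling and optimization terms that are not estimated. The decomposition does not carry over directly. On a surface the principal symbol depends on the induced metric (Lee & Uhlmann, 1989), and at a corner the remainder kernel is no longer smooth. We therefore ask what is universal in the DtN map of a general domain, and whether it can be learned efficiently.

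Our answer is an explicit formula. Write $\mathcal E_\Omega$ for the bilinear form of the Laplace DtN map. For a connected set $S$ of Whitney cubes of $\Omega$, let $\mathcal E_S$ be the DtN form of the small domain that they fill, and let $b(S)$ count the other Whitney cubes touching $S$. If $\Omega$ satisfies Hardy's inequality, then

$$
\mathcal E_\Omega=\lim_{K\to\infty}\ \sum_{S\ \text{connected},\ |S|\le K}(-1)^{K-|S|}\binom{b(S)-1}{K-|S|}\,\mathcal E_S , \tag{1}
$$

with an exponentially small error. Up to translation and dilation there are only $C^K$ clusters of size at most $K$. A single table of polynomially many small matrices therefore serves all domains with a given Hardy constant, whatever their topology and however rough their boundaries.

We make three contributions. First, we prove that (1) converges in norm exactly when Hardy's inequality holds. Second, for fixed dimension and Hardy constant, we give complete learning guarantees. Model size, sample size and training time are polynomial in $1/\varepsilon$, and the first two do not depend on resolution. We also determine the optimal order of the cluster size. Third, for classes of meshes closed under deleting cubes, we prove that a uniform Hardy inequality is necessary for every rule of bounded range, including nonlinear message-passing networks of any width.

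## 2 Related Work

**Operator Learning on Varying Geometries.** Harbrecht & Schwab (2026) prove expression rates for domains diffeomorphic to one reference domain, with deformation expansions summable in $C^1$. Choi et al. (2026) obtain operator-norm rates for the Neumann–Poincaré operator on compact families of $C^2$ planar curves. Like Ling et al. (2026), these works approximate over compact families of parameterized shapes. Our classes need no parameterization, contain fractal boundaries and infinitely many topologies, and come with a training algorithm. Boullé et al. (2023) prove sample bounds for elliptic problems on a fixed domain.

**Localization and Domain Decomposition.** Huang et al. (2026) and Secchi et al. (2026) train subdomain solvers and couple them by Schwarz iteration at inference time. We use additive Schwarz theory (Toselli & Widlund, 2004) only in the proofs, as Kornhuber & Yserentant (2016) do for numerical homogenization. Our model involves no iteration and is linear in its weights, which is what permits training from end-to-end examples. Related forms of locality are the logarithmic running time of walk on spheres near thick boundaries (Binder & Braverman, 2012) and the link between Hardy's inequality and quasiadditivity of capacity over Whitney pieces (Lehrbäck & Shanmugalingam, 2014).

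**Cluster Expansions.** Inclusion–exclusion over connected clusters is standard in lattice physics (Rigol et al., 2006). Schaden (2011) interprets such alternating sums through Brownian paths. Thomas et al. (2021) derive exponentially accurate many-body models from polynomials of a tight-binding Hamiltonian, an idea we use in Lemma B.1. They contrast these models with the expansion in isolated clusters, which often converges poorly. Formula (1) is an expansion of the latter kind. To our knowledge, its convergence and its equivalence with Hardy's inequality are new.

## 3 Background

Throughout, $d\ge2$, functions are real, and unmarked norms of functions are $L^2$ norms. The positive constants $c,C$ may change at each occurrence. They depend only on $d$ unless stated otherwise.

### 3.1 Dirichlet-to-Neumann Forms

For an open set $\Omega\subset\mathbb R^d$, let $\Pi(\Omega)$ be the orthogonal projection of $L^2(\mathbb R^d)^d$ onto the closure of $\nabla C_c^\infty(\Omega)$. We represent Dirichlet data by functions $F\in H^1_{\rm loc}(\Omega)$ with finite Dirichlet integral $\|\nabla F\|^2$, and define

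$$
\mathcal E_\Omega(F,F')=\big\langle(1_\Omega-\Pi(\Omega))\nabla F,\nabla F'\big\rangle . \tag{2}
$$

Thus $\mathcal E_\Omega(F,F)=\inf_{w\in C_c^\infty(\Omega)}\|\nabla(F-w)\|^2$. If $\Omega$ is a bounded Lipschitz domain and $F,F'$ have traces $f,f'$, then $\mathcal E_\Omega(F,F')=\langle\Lambda f,f'\rangle$, where $\Lambda:H^{1/2}(\partial\Omega)\to H^{-1/2}(\partial\Omega)$ is the usual DtN map.

### 3.2 Meshes and Hardy's Inequality

For a closed dyadic cube $Q$ of side $\ell_Q$, let $Q^*$ be the open concentric cube of side $2\ell_Q$. A **mesh** is a finite or countable family $T$ of closed dyadic cubes with disjoint interiors such that

$$
\ell_{Q'}\ge\ell_Q/2\qquad\text{whenever }Q,Q'\in T\text{ and }Q'\cap Q^*\ne\emptyset. \tag{3}
$$

Two cubes are adjacent if they touch, and distances between cubes are measured in this graph. A **cluster** is a nonempty, finite, connected mesh.

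Let $\Omega_T$ be the union of the sets $\operatorname{int}\bigcup S$ over all finite $S\subset T$. We abbreviate $\mathcal E_T=\mathcal E_{\Omega_T}$ and $\Pi_T=\Pi(\Omega_T)$. Put $h=\ell_Q$ inside $Q$. The **Hardy constant** $H(T)$ is the least $H\in[1,\infty]$ such that

$$
\|w/h\|^2\le H\,\|\nabla w\|^2\qquad\text{for all }w\in C_c^\infty(\Omega_T). \tag{4}
$$

Every subset $S\subset T$ is a mesh, and $H(S)\le H(T)$.

The **Whitney mesh** of an open set $\Omega\ne\mathbb R^d$ consists of the maximal dyadic cubes whose closed concentric triples lie in $\Omega$. It satisfies $\Omega_T=\Omega$ and $h\le\delta\le4\sqrt d\,h$, where $\delta$ is the distance to $\partial\Omega$ (Appendix A.1). For this mesh, (4) is equivalent to the classical Hardy inequality

$$
\|w/\delta\|^2\le H_\Omega\|\nabla w\|^2,\qquad w\in C_c^\infty(\Omega),
$$

and $H(T)\le\max(1,16dH_\Omega)$. Keeping only the cubes above a given size describes a bounded $\Omega$ at finite resolution and does not increase the Hardy constant.

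## 4 Proposed Method

### 4.1 Cluster Decomposition of the DtN Form

For a cluster $S\subset T$, let $b(S)$ be the number of cubes in $T\setminus S$ that touch $S$. Define

$$
\mathcal E_T^{(K)}=\sum_{\substack{S\subset T\text{ cluster}\\|S|\le K}}(-1)^{K-|S|}\binom{b(S)-1}{K-|S|}\,\mathcal E_S, \tag{5}
$$

where $\binom{-1}{j}=(-1)^j$ and each $\mathcal E_S$ acts on the restrictions of the data to $\Omega_S$. The weights do not involve the Hardy constant.

### 4.2 The Cluster Model

Let $V_T$ be the space of functions of finite Dirichlet integral that are multilinear on each cube of $T$ and agree where cubes touch. On the Whitney mesh of a bounded Lipschitz domain, every datum in $H^{1/2}(\partial\Omega)$ is the trace of such a function (Corollary 5.6). For a bilinear form $\mathcal B$ and a linear functional $g$ on $V_T$, write

$$
\|\mathcal B\|_T=\sup_{\|\nabla F\|,\|\nabla F'\|\le1}|\mathcal B(F,F')|,\qquad \|g\|_*=\sup_{\|\nabla F'\|\le1}|g(F')|.
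$$

Two clusters have the same **shape** if a map $x\mapsto2^jx+y$ carries one to the other. This map identifies their gradient spaces $\nabla V_S\subset L^2(\Omega_S)^d$ unitarily. To every shape $[S]$ with at most $K$ cubes we attach a trainable linear map $\theta_{[S]}$ on $\nabla V_S$. The **cluster model of order $K$** is

$$
\mathcal P^\theta_T(F,F')=\sum_{\substack{S\subset T\text{ cluster}\\|S|\le K}}\big\langle\theta_{[S]}\nabla F|_{\Omega_S},\nabla F'|_{\Omega_S}\big\rangle. \tag{6}
$$

The predicted Neumann datum is $\mathcal P_T^\theta(F,\cdot)$. We measure $\theta$ in the Hilbert–Schmidt norm.

The model has at most $C^K$ weights (Appendix A.1). The indicator of $S\subset T$ equals $\mathrm{ReLU}\big(\sum_{Q\in S}1_{Q\in T}-|S|+1\big)$. Hence (6) is a network with one hidden layer in the geometry. It is linear in the Dirichlet datum, and its weights are shared across positions and scales.

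### 4.3 Training Strategy

We consider two ways of choosing $\theta$.

**Fitting on small meshes.** Use one cluster of each shape with at most $K$ cubes as a training geometry, with a basis of $V_S$ as Dirichlet data. This is a linear fit to at most $C^K$ Dirichlet–Neumann pairs.

**Online training.** Fix a tolerance $\varepsilon$ and start from $\theta=0$. In each round the learner receives a mesh $T$ and a datum $F\in V_T$ with $\|\nabla F\|\le1$. It predicts $\mathcal P_T^\theta(F,\cdot)$ and then sees a label $g$. If $\|\mathcal P_T^\theta(F,\cdot)-g\|_*>\varepsilon/2$, it selects $F'\in V_T$ with $\|\nabla F'\|\le1$ and $\mathcal P_T^\theta(F,F')-g(F')>\varepsilon/2$, and updates

$$
\theta\leftarrow\theta-\frac{\varepsilon}{4\nu^{4K}}\,\nabla_\theta\mathcal P_T^\theta(F,F'),\qquad \nu=4^d. \tag{7}
$$

### 4.4 Extension to Other PDEs

Let $a(x)$ be a measurable symmetric matrix with $I\le a\le\kappa I$. The DtN form $\mathcal E^a_T$ of $\operatorname{div}(a\nabla u)=0$ is defined by replacing $\nabla$ with $a^{1/2}\nabla$ in (2) and in the definition of $\Pi$. The online algorithm does not need to know $a$. If $a$ is not constant, we **untie** the weights, giving each cluster its own matrix $\theta_S$.

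For the interior Helmholtz equation on a bounded Lipschitz domain, the Laplace model serves as a principal part, up to a small error and a remainder of finite rank (Corollary 5.6).

## 5 Theoretical Analysis

We first characterize convergence of the expansion. We then give the learning guarantees and show that their geometric hypothesis is necessary for local rules. The proofs are in Appendices B–E.

**Theorem 5.1 (Convergence of the cluster expansion).** *Let $T$ be a mesh with $H=H(T)<\infty$. For all $K\ge1$ and all $F,F'$ of finite Dirichlet integral,*

$$
\big|\mathcal E_T(F,F')-\mathcal E_T^{(K)}(F,F')\big|\le CHe^{-cK/H}\,\|\nabla F\|\,\|\nabla F'\|. \tag{8}
$$

*Conversely, let $T$ be any mesh. If for one $K$ the estimate holds with some $q<1$ in place of $CHe^{-cK/H}$, then $H(T)<\infty$.*

The estimate is uniform over data of all frequencies. It is not a consequence of a small expansion parameter, since the number of clusters grows exponentially and the Hardy constant may be arbitrarily large.

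**Theorem 5.2 (Generalization from small meshes).** *Suppose a model of order $K$ satisfies $\|\mathcal P_S^\theta-\mathcal E_S\|_S\le\eta$ for one cluster $S$ of each shape with at most $K$ cubes. Then every mesh with $H(T)\le H$ satisfies*

$$
\|\mathcal P^\theta_T-\mathcal E_T\|_T\le CHe^{-cK/H}+C^K\eta. \tag{9}
$$

*A fit with $\eta=0$ exists.*

For accuracy $\varepsilon\le1/2$, the training meshes need only $O(H\log(H/\varepsilon))$ cubes. The number of training pairs and the required value of $1/\eta$ are both at most $(H/\varepsilon)^{CH}$. The test mesh may be infinite.

**Theorem 5.3 (Optimal cluster size).**

*(a) For all $H,K\ge1$ there is a model $\theta^*$ of order $K$, with $\|\theta^*\|\le C^K$, such that $\|\mathcal P_T^{\theta^*}-\mathcal E_T\|_T\le Ce^{-cK/\sqrt H}$ whenever $H(T)\le H$.*

*(b) For every $H\ge16$ there is a mesh with $H(T)\le H$ on which every model of order $K$ has error at least $ce^{-CK/\sqrt H}$.*

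Thus, when the weights may depend on $H$, the cluster size needed for a small error $\varepsilon$ is of order $\sqrt H\log(1/\varepsilon)$.

**Theorem 5.4 (Learning from arbitrary geometries).** *Let $H\ge1$ and $0<\varepsilon\le1/2$. Run the online algorithm with $K=\lceil C\sqrt H\log(1/\varepsilon)\rceil$ on any sequence of examples satisfying*

$$
H(T)\le H,\qquad\|g-\mathcal E_T(F,\cdot)\|_*\le\varepsilon/8.
$$

*(a) The number of rounds in which $\|\mathcal P_T^\theta(F,\cdot)-\mathcal E_T(F,\cdot)\|_*>\varepsilon$ is at most*

$$
M=\varepsilon^{-C\sqrt H}.
$$

*A round on a finite mesh costs at most $M|T|+C|T|^3$ operations.*

*(b) If the examples are independent draws from any one distribution, then an iterate chosen uniformly from the first $n$ has error greater than $\varepsilon$ on a fresh example with overall probability at most $M/n$.*

*(c) The same statements hold for $\mathcal E^a$ with an unknown constant matrix $a$, with $C=C(d,\kappa)$. They also hold for a fixed unknown measurable $a$, with untied weights and $M=2^{dJ}\varepsilon^{-C\sqrt H}$, provided all cubes lie in $[0,1]^d$ and have side at least $2^{-J}$.*

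In part (a) a geometry may depend on earlier predictions, as happens when a surrogate drives a moving boundary.

To state the converse, let $\mathcal C$ be a class of finite meshes closed under taking subsets. A **rule of range $K$** is any real function $P(T,F)$ of $T\in\mathcal C$ and $F\in V_T$ such that

$$
P(T\setminus A,F)=P(T,F)\quad\text{if }\nabla F=0\text{ on all cubes within distance }K\text{ of }A. \tag{10}
$$

For example, suppose a network predicts a flux $\sigma$ on each cube from the cubes and data within distance $K$. Then $P=\int\sigma\cdot\nabla F$ is such a rule, whatever the width or nonlinearity of the network.

**Theorem 5.5 (Characterization of locally approximable classes).** *There is $\varepsilon_d>0$ such that, for every class $\mathcal C$ of finite meshes closed under taking subsets, the following are equivalent.*

1. *$\sup_{T\in\mathcal C}H(T)<\infty$.*
2. *$\sup_{T\in\mathcal C}\|\mathcal E_T-\mathcal E_T^{(K)}\|_T$ tends to zero exponentially in $K$.*
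3. *Some rule of finite range satisfies $|P(T,F)-\mathcal E_T(F,F)|\le\varepsilon_d\|\nabla F\|^2$ for all $T\in\mathcal C$ and $F\in V_T$.*

For such a class there are therefore only two possibilities. Either no local rule reaches the fixed accuracy $\varepsilon_d$, or the linear model (6) learns the DtN map to every accuracy in polynomial time.

Finally, we translate the estimates into the usual boundary norms.

**Corollary 5.6 (Full-map error).** *Let $\Omega$ be a bounded Lipschitz domain with Whitney mesh $T$, and let $E:H^{1/2}(\partial\Omega)\to H^1(\Omega)$ be a bounded linear extension operator. There is a linear extension $\mathcal Jf\in V_T$, computed locally from the cube averages of $Ef$, with the following property. If $\|\mathcal P_T^\theta-\mathcal E_T\|_T\le\varepsilon\le1$ and $\langle\widehat\Lambda f,f'\rangle:=\mathcal P^\theta_T(\mathcal Jf,\mathcal Jf')$, then*

$$
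\|\Lambda-\widehat\Lambda\|_{H^{1/2}\to H^{-1/2}}\le C\|E\|^2\varepsilon. \tag{11}
$$

*If $k>0$ and $k^2$ is not a Dirichlet eigenvalue, the same bound holds for $\Lambda_k-\widehat\Lambda-\mathcal R$, where $\Lambda_k$ is the interior Helmholtz DtN map and $\mathcal R$ is an operator of rank at most $C_\Omega(1+k/\sqrt\varepsilon)^d$.*

One may take for $E$ the classical extension by local averaging, which requires no PDE solve.

## 6 Examples of Geometry Classes

**Simply connected planar domains.** Every simply connected $\Omega\subsetneq\mathbb R^2$ has $H_\Omega\le16$ (Ancona, 1986), so $H(T)\le512$. The constants in Theorems 5.1–5.4 for the Laplacian are then absolute. One model covers smooth curves, polygons, slits, cusps and snowflakes, with error measured relative to the Dirichlet integral of the data.

**Convex domains.** Here $H_\Omega\le4$ (Marcus et al., 1998), so $H(T)\le64d$ for every aspect ratio.

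**Thick complements.** Suppose the complement of $\Omega$ fills at least a fraction $\gamma$ of every ball centered on $\partial\Omega$. Then $H_\Omega\le C(d,\gamma)$ (Hajłasz, 1999). Every bounded Lipschitz domain has this property for some $\gamma$. A fixed small $\gamma$ allows arbitrarily many holes and handles, at arbitrarily many scales.

**Uniform grids.** A block of $n^d$ equal cubes has $H(T)\ge n^2/(d\pi^2)$, by its first Dirichlet eigenfunction. Theorem 5.5 shows that no rule of bounded range is uniformly accurate on all voxel meshes. The Whitney mesh of the same block has $H(T)\le64d$.

## 7 Conclusion

The Laplace DtN form is a universal sum over small clusters of Whitney cubes exactly when Hardy's inequality holds. For fixed dimension and Hardy constant, this gives polynomial learning guarantees that are uniform in shape, topology and resolution. The exponents are large, and we report no experiments. When the PDE is known, running a Schwarz iteration is far cheaper than our bound for evaluating the table. The benefit of (6) is that it can be provably trained from examples. Practical compression of the table and learning of the Helmholtz remainder across rough geometries are not addressed here.

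## A Meshes and Cluster Calculus

### A.1 Elementary Geometry

The closure of $Q^*$ consists of $\nu=4^d$ dyadic cubes of side $\ell_Q/2$, which we call the **cells** of $Q^*$. Each cell meets $Q$. By (3), a mesh cube meeting $Q^*$ contains a cell. The mesh cubes meeting $Q^*$ are therefore exactly those touching $Q$. They form a set $N(Q)\ni Q$ of at most $\nu$ cubes, with sides in $[\ell_Q/2,2\ell_Q]$. In particular, a point of $\bigcup T$ lies in at most $\nu$ of the sets $Q^*$.

A cluster of at most $K$ cubes containing $Q$ is the range of a walk of $2K$ steps from $Q$, with pauses allowed. Hence there are at most $\nu^{2K}$ such clusters, and Cauchy–Schwarz gives

$$
\sum_{S\text{ cluster},\ |S|\le K}\|\phi\|_{L^2(\Omega_S)}\|\phi'\|_{L^2(\Omega_S)}\le\nu^{2K}\|\phi\|\|\phi'\|. \tag{12}
$$

Thus (5) and (6) converge absolutely. Each step of a walk has at most $C$ possible relative positions and sizes, so there are at most $C^K$ shapes. Since $\dim V_S\le2^dK$, the model has at most $C^K$ weights.

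For a Whitney cube $Q$, every cell $R$ of $Q^*$ satisfies $3R\subset3Q\subset\Omega$. By maximality no Whitney cube is strictly contained in $R$, which proves (3). The triple of $Q$ lies in $\Omega$ and the triple of its parent does not, so $\ell_Q\le\delta\le4\sqrt d\,\ell_Q$ on $Q$. The Whitney cubes therefore form a locally finite cover of $\Omega$, and $\Omega_T=\Omega$.

### A.2 Inclusion–Exclusion

For a vector-valued function $S\mapsto\Phi_S$ on finite meshes, put

$$
\Delta_S\Phi=\sum_{B\subset S}(-1)^{|S\setminus B|}\Phi_B,\qquad\text{so that}\qquad\Phi_T=\sum_{S\subset T}\Delta_S\Phi .
$$

We say that $\Phi$ has **degree** at most $m$ if $\Delta_S\Phi=0$ for $|S|>m$. On the subsets of a fixed finite $T$, this is its degree as a multilinear polynomial in the indicators $1_{Q\in S}$. Degrees are subadditive under products, and a function of $S\cap N(Q)$ has degree at most $\nu$.

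Call $\Phi$ **additive** if $\Phi_{S\cup S'}=\Phi_S+\Phi_{S'}$ whenever no cube of $S$ touches a cube of $S'$. In that case $\Delta_S\Phi=0$ unless $S$ is a cluster. The functions $\Pi_S$ and $L_S:=1_{\Omega_S}-\Pi_S$ are additive, and the multiplication operator $1_{\Omega_S}$ has degree one.

For finite $T$, define the polynomial

$$
\Phi[z]=\sum_{S\subset T}z^{|S|}\Delta_S\Phi. \tag{13}
$$

For $0\le z\le1$, it is the expectation of $\Phi$ on a random subset that contains each cube independently with probability $z$. A cluster $S$ is a component of that subset with probability $z^{|S|}(1-z)^{b(S)}$. Hence

$$
L[z]=\sum_{S\text{ cluster}}z^{|S|}(1-z)^{b(S)}L_S .
$$

Sum the coefficients of $z^0,\dots,z^K$ and use $\sum_{i\le j}(-1)^i\binom bi=(-1)^j\binom{b-1}j$. This gives

$$
\mathcal E_T^{(K)}(F,F')=\sum_{S\subset T,\ |S|\le K}\big\langle(\Delta_SL)\nabla F,\nabla F'\big\rangle. \tag{14}
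$$

Now let $T$ be infinite and take finite submeshes $T_n\uparrow T$. By (12), the sums in (5), (6) and (14) for $T_n$ converge to those for $T$. Also $\Pi_{T_n}\to\Pi_T$ strongly, because every compact subset of $\Omega_T$ lies in some $\Omega_{T_n}$. Thus (14) holds for all meshes, and it suffices to prove (8) and Theorem 5.3(a) for finite meshes.

### A.3 Averaging and Interpolation

Call $Q\in T$ **exposed** if some cell of $Q^*$ lies in no mesh cube. The interior of that cell is then disjoint from $\bigcup T$. An unexposed cube satisfies $Q^*\subset\Omega_T$, and a Whitney mesh has no exposed cubes. For $u:T\to\mathbb R$, set $\omega_Q=\ell_Q^{d-2}$ and

$$
D(u)=\sum_{Q\in T}\sum_{Q'\in N(Q)}\omega_Q(u_Q-u_{Q'})^2+\sum_{Q\text{ exposed}}\omega_Qu_Q^2 .
$$

We also regard $u$ as a piecewise constant function.

**Lemma A.1.**

*(a) Suppose that $T$ is finite and $w\in H_0^1(\Omega_T)$, or that $T$ is a Whitney mesh and $w\in H^1(\Omega_T)$. Then the cube averages $\bar w$ satisfy*

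$$
D(\bar w)+\|(w-\bar w)/h\|^2\le C\|\nabla w\|^2 .
$$

*(b) If $u$ vanishes within distance 2 of all exposed cubes, there is a continuous piecewise multilinear function $\mathcal Iu$, linear in $u$, whose values on each cube $Q$ are convex combinations of the values of $u$ within distance 2 of $Q$. Moreover,*

$$
\|\nabla\mathcal Iu\|^2+\|(\mathcal Iu-u)/h\|^2\le CD(u).
$$

*Proof.* (a) In the first case, extend $w$ by zero. Let $c_Q$ be its mean over $Q^*$. Poincaré's inequality gives

$$
\int_{Q^*}|w-c_Q|^2\le C\ell_Q^2\int_{Q^*}|\nabla w|^2 .
$$

This controls $\omega_Q|\bar w_Q-c_Q|^2$ and $\ell_Q^{-2}\int_Q|w-\bar w_Q|^2$. For adjacent cubes, $Q^*\cap Q'^*$ has volume at least $c\ell_Q^d$, so the two inequalities control $\omega_Q|c_Q-c_{Q'}|^2$. For an exposed cube, $w$ vanishes on a cell, which controls $\omega_Qc_Q^2$. Sum these bounds using the bounded overlap of the sets $Q^*$.

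(b) For a vertex $v$ of a mesh cube, let $\mu(v)$ be the mean of $u$ over the cubes containing $v$. Call $v$ *hanging* if it is a vertex of some $Q$ and lies in some $Q'$ without being a vertex of $Q'$. Then $\ell_{Q'}=2\ell_Q$, and $v$ is the center of a common face $\sigma$ of $Q'$ and the dyadic parent $\widehat Q$ of $Q$. This face depends only on $v$. Set $F(v)=\mu(v)$ if $v$ is not hanging. Otherwise, let $F(v)$ be the mean of $\mu(v')$ over the vertices $v'$ of $\sigma$. The values at the vertices of any cube are then convex combinations of values of $u$ within distance 2.

We claim that $F(v')=\mu(v')$ at each vertex $v'$ of $\sigma$. If $Q'$ is exposed, both numbers are zero. Otherwise, the child $R$ of $\widehat Q$ containing $v'$ is a cell of $Q'^*$ and so lies in a mesh cube. That cube cannot contain $\widehat Q$, so it equals $R$. All mesh cubes containing $v'$ therefore have side at most $2\ell_Q$. Since $v'\in2\ell_Q\mathbb Z^d$, it is not hanging. This proves the claim.

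Define $\mathcal Iu$ on each cube by multilinear interpolation of $F$. Two touching cubes meet in a face of the smaller one. By the claim, the two interpolants agree at the vertices of that face, and hence on all of it. The estimate follows because $\omega_Q$ times the squared oscillation of $u$ within distance 2 of $Q$ is controlled by boundedly many nearby terms of $D(u)$. □

## B Convergence of the Cluster Expansion

In B.1–B.3, $T$ is finite and $H(T)\le H$. Fix cutoffs $\chi_Q\in C_c^\infty(Q^*)$ with $0\le\chi_Q\le1$, $\chi_Q=1$ on $Q$, and $|\nabla^j\chi_Q|\le C\ell_Q^{-j}$ for $j=1,2$.

### B.1 Approximation by Functions of Low Degree

For a finite mesh $S$, define the additive Schwarz operator

$$
Z_S=\sum_{Q\in S}\Pi(Q^*\cap\Omega_S).
$$

**Lemma B.1.** *For each $m\ge0$ there is a polynomial $p_m$, depending only on $m,d,H$, with the following properties. The function $S\mapsto p_m(Z_S)$ is additive and has degree at most $\nu m$. Every finite mesh satisfies $\|1_{\Omega_S}-p_m(Z_S)\|\le1$. If $H(S)\le H$, then*

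$$
\|\Pi_S-p_m(Z_S)\|\le2e^{-cm/\sqrt H}. \tag{15}
$$

*Proof.* Bounded overlap gives $0\le Z_S\le\nu$, and the range of $Z_S$ lies in that of $\Pi_S$.

Suppose $H(S)\le H$. For $w\in C_c^\infty(\Omega_S)$, put $w_Q=w\chi_Q/\sum_{Q'\in S}\chi_{Q'}$. Then $w=\sum w_Q$ and $w_Q\in C_c^\infty(Q^*\cap\Omega_S)$. By (4),

$$
\sum_Q\|\nabla w_Q\|^2\le C\big(\|\nabla w\|^2+\|w/h\|^2\big)\le CH\|\nabla w\|^2 .
$$

Therefore

$$
\|\nabla w\|^2=\sum_Q\big\langle\Pi(Q^*\cap\Omega_S)\nabla w,\nabla w_Q\big\rangle\le\langle Z_S\nabla w,\nabla w\rangle^{1/2}(CH)^{1/2}\|\nabla w\| .
$$

Thus $Z_S\ge\alpha:=1/(CH)$ on the range of $\Pi_S$, where we may take $\alpha\le1$.

With $\mathsf T_m$ the Chebyshev polynomial, define

$$
1-p_m(t)=\mathsf T_m\Big(\frac{\nu+\alpha-2t}{\nu-\alpha}\Big)\Big/\mathsf T_m\Big(\frac{\nu+\alpha}{\nu-\alpha}\Big).
$$

Then $p_m(0)=0$, $|1-p_m|\le1$ on $[0,\nu]$, and $|1-p_m|\le2e^{-m\sqrt{\alpha/\nu}}$ on $[\alpha,\nu]$. The spectral theorem gives both norm estimates.

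The term $1_{Q\in S}\Pi(Q^*\cap\Omega_S)$ depends only on $S\cap N(Q)$, so $Z$ has degree at most $\nu$. If $S$ and $S'$ do not touch, then $Z_{S\cup S'}=Z_S+Z_{S'}$ and $Z_SZ_{S'}=0$. These facts give the degree bound and additivity. □

### B.2 Continuation Beyond Probability One

The next step uses symmetrization to a one-variable polynomial, in the spirit of Nisan & Szegedy (1994).

**Lemma B.2.** *There is $z_0\in[1+c/H,2]$ such that $\|\Pi[z_0]\|\le13$.*

*Proof.* Choose $r=\lceil C\sqrt H\rceil$ so that $\Phi^j_S:=p_{jr}(Z_S)$ satisfies $\|\Pi_S-\Phi^j_S\|\le2e^{-j}$ for every $j\ge0$ and every $S\subset T$. This is possible because $H(S)\le H$.

By the probabilistic interpretation of (13), the polynomial $\Phi^j[z]-\Phi^{j-1}[z]$ has norm at most $8e^{-j}$ on $[0,1]$. Its degree is at most $\nu rj$. By the extremal property of Chebyshev polynomials, a real polynomial of degree $n$ bounded by one on $[0,1]$ is bounded by $e^{n\tau}$ at $(1+\cosh\tau)/2$.

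Apply this to matrix elements, with $\tau=1/(2\nu r)$ and $z_0=(1+\cosh\tau)/2\ge1+\tau^2/4$. We obtain

$$
\|\Phi^j[z_0]-\Phi^{j-1}[z_0]\|\le8e^{-j/2}.
$$

Since $T$ is finite, $\Phi^j[z_0]\to\Pi[z_0]$. Finally, $\Phi^0=0$ and $8\sum_{j\ge1}e^{-j/2}<13$. □

### B.3 Positivity and the Tail Estimate

For bounded open $U$, let $G(U)$ be the Dirichlet inverse of $-\Delta$, with solutions extended by zero. Put $G_S=G(\Omega_S)$ and $\nabla^*=-\operatorname{div}$, so that $\Pi_S=\nabla G_S\nabla^*$.

**Step 1: positive cluster coefficients.** Let $W_t$ be Brownian motion with generator $\Delta$. Then

$$
G_S\beta(x)=\mathbb E_x\int_0^\infty\beta(W_t)\,1\{W_{[0,t]}\subset\Omega_S\}\,dt .
$$

We have $\Omega_S=\Omega_T\setminus\bigcup_{Q\notin S}Q$. A path therefore stays in $\Omega_S$ exactly when it stays in $\Omega_T$ and all cubes that it meets belong to $S$. By inclusion–exclusion, $g_B:=\Delta_BG$ is given by the same integral over the paths in $\Omega_T$ that meet precisely the cubes of $B$ up to time $t$. Hence $g_B$ maps nonnegative functions to nonnegative functions.

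Let $\beta,\beta'\ge0$ belong to $L^2(\Omega_T)$, and set $\psi=\nabla G_T\beta$ and $\psi'=\nabla G_T\beta'$. By (4), $\|\psi\|\le\sqrt H\|h\beta\|$, and similarly for $\psi'$. Since $H_0^1(\Omega_S)\subset H_0^1(\Omega_T)$, we have $\langle G_S\beta,\beta'\rangle=\langle\Pi_S\psi,\psi'\rangle$ for all $S\subset T$. Positivity and Lemma B.2 now give

$$
\sum_{|B|>n}\langle g_B\beta,\beta'\rangle\le z_0^{-n}\langle\Pi[z_0]\psi,\psi'\rangle\le13Hz_0^{-n}\|h\beta\|\|h\beta'\| . \tag{16}
$$

**Step 2: removing the derivatives.** The derivatives in $\Pi_S$ destroy positivity, so we absorb them into local operators. For a vector field $\phi$ and $Q\in T$, let $v=G(Q^*\cap\Omega_S)\nabla^*(1_Q\phi)$ and define

$$
X_{Q,S}\phi=\chi_Qv,\qquad Y_{Q,S}\phi=2\nabla\chi_Q\cdot\nabla v+v\Delta\chi_Q .
$$

Both operators depend on $S$ only through $S\cap N(Q)$. The energy estimate and Friedrichs' inequality on $Q^*$ give

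$$
\|Y_{Q,S}\phi\|\le C\ell_Q^{-1}\|\phi\|_{L^2(Q)}. \tag{17}
$$

For $w\in C_c^\infty(\Omega_S)$, test the equation for $v$ with $\chi_Qw$ and integrate by parts. This yields

$$
\int\nabla(\chi_Qv)\cdot\nabla w=\int_Q\phi\cdot\nabla w-\int w\,Y_{Q,S}\phi .
$$

With $X_S=\sum_QX_{Q,S}$ and $Y_S=\sum_QY_{Q,S}$, it follows that $G_S\nabla^*=X_S+G_SY_S$. Taking $L^2$ adjoints gives $\nabla G_S=X_S^*+Y_S^*G_S$. Combining the two identities,

$$
\Pi_S=\nabla X_S+X_S^*Y_S+Y_S^*G_SY_S. \tag{18}
$$

The first two terms have degree at most $2\nu$.

**Step 3: the tail.** Expand $Y_{Q,S}=\sum_{A\subset S\cap N(Q)}y_{Q,A}$ by inclusion–exclusion. Each $y_{Q,A}\phi$ vanishes almost everywhere outside $Q^*\cap\Omega_T$ and satisfies (17) with a larger $C$. Bounded overlap shows that

$$
\beta:=\sum_{Q,A}|y_{Q,A}\phi|\qquad\text{satisfies}\qquad\|h\beta\|\le C\|\phi\| .
$$

Define $\beta'$ from $\phi'$ in the same way.

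Let $K\ge2\nu$. By (18), for $|S|>K$,

$$
\Delta_S\Pi=\sum_{Q,Q'}\ \sum_{A\cup B\cup A'=S}y_{Q',A'}^*\,g_B\,y_{Q,A}.
$$

Every term has $|B|>K-2\nu$. Positivity of $g_B$ and (16) give

$$
\Big|\sum_{|S|>K}\langle(\Delta_S\Pi)\phi,\phi'\rangle\Big|\le\sum_{|B|>K-2\nu}\langle g_B\beta,\beta'\rangle\le CHe^{-cK/H}\|\phi\|\|\phi'\| .
$$

Since $\Delta_SL=-\Delta_S\Pi$ for $|S|>1$, identity (14) now proves (8). For $K<2\nu$, estimate (8) follows from (12) after enlarging $C$.

### B.4 The Converse in Theorem 5.1

Let $T$ be arbitrary. Write $\mathcal G$ for the range of $\Pi_T$, and put $\Pi^{(K)}=\sum_{|S|\le K}\Delta_S\Pi$. This operator maps $\mathcal G$ into itself. By (14), the hypothesis applied to $F,F'\in C_c^\infty(\Omega_T)$ gives $\|1-\Pi^{(K)}\|_{\mathcal G\to\mathcal G}\le q$. For $w\in C_c^\infty(\Omega_T)$ we may therefore write

$$
\nabla w=\Pi^{(K)}\phi,\qquad\|\phi\|\le\|\nabla w\|/(1-q).
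$$

For each cluster $S$ with $|S|\le K$, we have $(\Delta_S\Pi)\phi=\nabla w_S$ with $w_S\in H_0^1(\Omega_S)$. The diameter of $\bigcup S$ is at most $C_K$ times its smallest side length. Friedrichs' inequality therefore gives

$$
\|w_S/h\|+\|\nabla w_S\|\le C_K\|\phi\|_{L^2(\Omega_S)}.
$$

The function $h$ is bounded on bounded sets. By bounded overlap, $\widetilde w=\sum_Sw_S$ converges in $H^1_{\rm loc}(\mathbb R^d)$, with $\|\widetilde w/h\|\le C_K\|\phi\|$ and $\nabla\widetilde w=\nabla w$.

Thus $\widetilde w-w$ is constant on $\mathbb R^d$. If the constant were nonzero, then $\sum_Q\ell_Q^{d-2}=\|1/h\|^2$ would be finite, so $\bigcup T$ would have finite volume. But $\widetilde w-w$ vanishes off $\bigcup T$, a contradiction. Hence $w=\widetilde w$, and (4) holds with a finite constant. □

## C Approximation and Learning

### C.1 Proof of Theorem 5.2

The model and the DtN form are both additive and transform in the same way under translations and dilations. Fix a cluster $S$ with $|S|\le K$ and data $F,F'\in V_S$. Applying the hypothesis to the components of any $B\subset S$ gives

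$$
|\mathcal P_B^\theta(F,F')-\mathcal E_B(F,F')|\le\eta\|\nabla F\|_{L^2(\Omega_S)}\|\nabla F'\|_{L^2(\Omega_S)}.
$$

Now $\Delta_S\mathcal P^\theta$ is exactly the term indexed by $S$ in (6). It therefore differs from the corresponding term of (14) by at most $2^K$ times this bound. Summing with (12) gives

$$
\|\mathcal P_T^\theta-\mathcal E_T^{(K)}\|_T\le(2\nu^2)^K\eta .
$$

Theorem 5.1 yields (9). An exact fit is obtained by taking $\theta_{[S]}$ to be the compression of $\Delta_SL$ to $\nabla V_S$. □

### C.2 Proof of Theorem 5.3

(a) Take $m=\lfloor K/\nu\rfloor$ and $\Phi_S=1_{\Omega_S}-p_m(Z_S)$. By Lemma B.1, $\Phi$ is additive, has degree at most $K$, and satisfies $\|\Phi_S\|\le1$. It also commutes with translations and dilations.

Let $\theta^*_{[S]}$ be the compression of $\Delta_S\Phi$ to $\nabla V_S$. Its operator norm is at most $2^K$, so $\|\theta^*\|\le C^K$. For finite $T$,

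$$
\mathcal P_T^{\theta^*}(F,F')=\langle\Phi_T\nabla F,\nabla F'\rangle ,
$$

and (15) proves the estimate.

(b) Let $n$ be the largest power of two with $16n^2\le H$. For each $j\in\mathbb Z$, tile the layer $2^j\le x_d\le2^{j+1}$ by dyadic cubes of side $2^j/n$. This is a mesh of the half-space with $h\ge x_d/(2n)$. The half-space Hardy inequality gives $H(T)\le16n^2$.

Each cube has side at most $1/n$ times its lowest height. Along a chain of touching cubes starting below height one, the $i$th cube therefore has side at most $(1+1/n)^{i-1}/n$. A chain of $K$ cubes has extent at most $e^{K/n}$ in each horizontal coordinate.

Let $F(x)=\prod_i(1-|x_i|)_+$ and $F'(x)=F(x-\rho e_1)$, where $\rho=\lceil e^{K/n}\rceil+3$. Both belong to $V_T$. No cluster of size at most $K$ carries both gradients, so $\mathcal P_T^\theta(F,F')=0$ for every $\theta$. The half-space DtN map is $|D|$, whose kernel off the diagonal is $-c_d|x-y|^{-d}$. Hence

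$$
|\mathcal E_T(F,F')|\ge c\rho^{-d}\ge ce^{-dK/n}.
$$

Since $n>\sqrt H/8$, the result follows. □

### C.3 Proof of Theorem 5.4(a) and (b)

We use the perceptron argument of Novikoff (1962). Choose the constant in $K$ so that the model $\theta^*$ of Theorem 5.3 has error at most $\varepsilon/8$.

In a round with an update, write $\mathcal P_T^\theta(F,F')=\langle\theta,\xi\rangle$. Each cluster contributes a rank-one matrix to $\xi$, so (12) gives $\|\xi\|\le R:=\nu^{2K}$. The choice of $F'$, the label accuracy and the accuracy of $\theta^*$ imply $\langle\theta-\theta^*,\xi\rangle\ge\varepsilon/4$. Thus (7) gives

$$
\|\theta_{\rm new}-\theta^*\|^2\le\|\theta-\theta^*\|^2-\frac{\varepsilon^2}{16R^2}.
$$

The number of updates is at most

$$
16R^2\|\theta^*\|^2\varepsilon^{-2}\le\varepsilon^{-C\sqrt H}.
$$

In a round without an update, the true error is at most $5\varepsilon/8$.

On a finite mesh, enumerating the clusters, evaluating (6) and applying (7) take $C^K|T|$ operations once the adjacency graph is known. Building that graph, computing the dual norm and finding $F'$ take at most $C|T|^3$ operations, because $\dim V_T\le2^d|T|$. This proves (a).

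For independent examples, the iterate used in round $t$ is independent of the example in that round. Its probability of failing on a fresh example therefore equals the probability of an error in round $t$. These probabilities sum to at most $M$, which proves (b). Part (c) is proved in Appendix E. □

## D Necessity of Hardy's Inequality for Local Rules

We prove Theorem 5.5. Theorem 5.1 gives $1\Rightarrow2$. By (14), $\mathcal E_T^{(K)}(F,F)$ is a rule of range $K$, so $2\Rightarrow3$.

Assume statement 3 with range $K$, and fix $T\in\mathcal C$. For $A\subset T$, put

$$
\omega(A)=\sum_{Q\in A}\omega_Q,\qquad\operatorname{Cap}(A)=\min\{D(u):u\ge1\text{ on }A\}.
$$

Every component of a finite mesh has an exposed cube, so $D$ is positive definite. Therefore

$$
\Gamma:=\max_{A\ne\emptyset}\frac{\omega(A)}{\operatorname{Cap}(A)}<\infty .
$$

We will bound $\Gamma$ in terms of $d$ and $K$.

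Fix $A$ and its minimizer $u$. By truncation, $0\le u\le1$. Let $A'$ consist of the cubes $Q\in A$ such that every cube within distance $K+4$ of $Q$ is unexposed and has $u\ge1/2$.

**Step 1: the mass of $A\setminus A'$.** From each $Q\in A\setminus A'$ there is a path of length at most $K+4$ to a cube that is exposed or has $u<1/2$. Since $u_Q=1$, some term of $D(u)$ along this path is at least $\omega_Q/C_K$. Each term is used by at most $C_K$ cubes. Hence

$$
\omega(A\setminus A')\le C_K\operatorname{Cap}(A). \tag{19}
$$

**Step 2: the capacity of $A'$.** Let $\widetilde u=0$ within distance 2 of the exposed cubes, and let $\widetilde u=\min(2u,1)$ elsewhere. The sum of $\omega_Qu_Q^2$ over cubes within distance 3 of an exposed cube is at most $CD(u)$. Thus $D(\widetilde u)\le CD(u)$, with $C$ independent of $K$.

By Lemma A.1(b), the function $F=\mathcal I\widetilde u$ satisfies $\|\nabla F\|^2\le C\operatorname{Cap}(A)$. It vanishes on exposed cubes and equals one on all cubes within distance $K$ of $A'$. In particular $F\in H_0^1(\Omega_T)$, so $\mathcal E_T(F,F)=0$. By (10), the rule gives the same answer on $T$ and on $T\setminus A'$. Consequently,

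$$
\mathcal E_{T\setminus A'}(F,F)\le2\varepsilon_d\|\nabla F\|^2 .
$$

The left side equals $\|\nabla w\|^2$ for some $w\in F+H_0^1(\Omega_{T\setminus A'})$. This function belongs to $H_0^1(\Omega_T)$ and equals one on the cubes of $A'$. Lemma A.1(a) gives

$$
\operatorname{Cap}(A')\le D(\bar w)\le C\varepsilon_d\operatorname{Cap}(A).
$$

Here $C$ depends only on $d$. Choose $\varepsilon_d$ so that $C\varepsilon_d\le1/2$. Together with (19), this gives $\Gamma\le C_K+\Gamma/2$, and hence $\Gamma\le2C_K$.

**Step 3: from capacity to Hardy's inequality.** We use Maz'ya's truncation argument (Maz'ya, 2011). For any $u\ge0$ and $j\in\mathbb Z$, let $u^j=\min\big((u-2^{j-1})_+,2^{j-1}\big)$. These are nondecreasing functions of $u$ whose sum is $u$, so $\sum_jD(u^j)\le D(u)$. Also $2^{1-j}u^j=1$ on $\{u\ge2^j\}$. Therefore

$$
\sum_Q\omega_Qu_Q^2\le\sum_j4^{j+1}\omega(\{u\ge2^j\})\le16\Gamma\sum_jD(u^j)\le16\Gamma D(u).
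$$

Apply this to $u=|\bar w|$ for $w\in C_c^\infty(\Omega_T)$. Since $D(|\bar w|)\le D(\bar w)$, Lemma A.1(a) gives $H(T)\le C(1+\Gamma)$. This bound is uniform over $\mathcal C$. □

## E Boundary Norms and Other PDEs

**Proof of Theorem 5.4(c).** Replace $\Pi(U)$ by the projection onto the closure of $a^{1/2}\nabla C_c^\infty(U)$. In Lemma B.1, bounded overlap, additivity and the degree bound are unchanged. The splitting estimate becomes

$$
\sum_Q\|a^{1/2}\nabla w_Q\|^2\le C\kappa H\|a^{1/2}\nabla w\|^2 .
$$

The lemma therefore holds with constants depending on $d$ and $\kappa$.

In C.2(a), take $\theta_S^*$ to be the compression of $a^{1/2}(\Delta_S\Phi)a^{1/2}$. If $a$ is constant, this depends only on the shape of $S$. In the untied case there are at most $2\cdot2^{dJ}$ available cubes, and hence at most $2^{dJ}C^K$ clusters. Thus $\|\theta^*\|^2\le2^{dJ}C^K$. The bound $\|\xi\|\le\nu^{2K}$ still holds, so C.3 applies. □

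**Proof of Corollary 5.6.** Set $\mathcal Jf=\mathcal I(\overline{Ef})$. A Whitney mesh has no exposed cubes, so Lemma A.1 gives

$$
\|\nabla\mathcal Jf\|+\|(\mathcal Jf-Ef)/h\|\le C\|\nabla Ef\| .
$$

Thus $w=\mathcal Jf-Ef$ belongs to $H^1(\Omega)$, and $w/\delta\in L^2$. The compactly supported functions $w\min\big((\delta/t-1)_+,1\big)$ converge to $w$ in $H^1$ as $t\to0$. Hence $w\in H_0^1(\Omega)$, so $\mathcal Jf$ has trace $f$. This proves (11).

The Helmholtz statement follows by a standard compactness argument. Let $u_f$ be the harmonic extension of $f$, and let $\mathcal D$ be the positive Dirichlet Laplacian on $\Omega$. The Helmholtz solution is $\mathcal D(\mathcal D-k^2)^{-1}u_f$. Green's formula gives

$$
\langle(\Lambda_k-\Lambda)f,f'\rangle=-k^2\big\langle\mathcal D(\mathcal D-k^2)^{-1}u_f,u_{f'}\big\rangle .
$$

Remove from $\mathcal D(\mathcal D-k^2)^{-1}$ its part on the eigenvalues at most $2k^2$. What remains has norm at most two. Next remove from $u_f$ and $u_{f'}$ their components on the Neumann eigenvalues at most $2k^2/\varepsilon$. The remaining form is bounded by

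$$
\varepsilon\|\nabla u_f\|\|\nabla u_{f'}\|\le\varepsilon\|E\|^2\|f\|_{H^{1/2}}\|f'\|_{H^{1/2}} .
$$

On a bounded Lipschitz domain, the Dirichlet and Neumann Laplacians each have at most $C_\Omega(1+\lambda)^{d/2}$ eigenvalues in $[0,\lambda]$. The removed terms therefore have total rank at most $C_\Omega(1+k/\sqrt\varepsilon)^d$. Combining this with (11) completes the proof. □
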